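# A SHORT PROOF OF THE COX–O'SULLIVAN RATES FOR PENALIZED LIKELIHOOD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Theorem 1.1 of Cox and O'Sullivan (1990) gives existence, uniqueness and Sobolev norm convergence rates for penalized likelihood estimators of a log-density, a log-hazard and a logistic regression curve on $[0,1]$. We prove it from convexity, the chain rule and one variance calculation. The proof covers any penalty order $m\ge1$, any target of Sobolev smoothness $s\in(1/2,m]$, and any regularization parameters with $\lambda_n\to0$ and $n\lambda_n^{1/m}\to\infty$. As in the original, the design density and the survival function are assumed to be bounded away from zero and infinity.

*Key words and phrases.* Convexity, penalized likelihood, rates of convergence, smoothing splines.

## 1. Introduction

In the penalized likelihood method of Good and Gaskins (1971), an unknown function $\theta_0$ is estimated by minimizing

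$$
l_{n\lambda}(\theta)=l_n(\theta)+\lambda J(\theta),\qquad \lambda>0, \tag{1.1}
$$

where $l_n$ measures lack of fit to $n$ observations and $J$ measures roughness. Cox and O'Sullivan (1990) obtained convergence rates for three estimators of this kind by linearizing the score equations twice. Their argument uses the eigenvalue asymptotics and interpolation scales of Cox (1988), three Fréchet derivatives, two fixed point constructions and a product inequality in fractional Sobolev spaces.

Several other routes to such rates are known. Gu and Qiu (1993, 1994) gave a simpler spectral analysis. As presented in Chapter 9 of Gu (2013), it assumes that the estimator lies in a set on which the information is uniformly controlled. Entropy methods are described by van de Geer (2000). Marteau-Ferey, Ostrovskii, Bach and Rudi (2019) combine self-concordance with concentration of the empirical Hessian, for targets that belong to the parameter space.

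The closest arguments are those of Huang and Su (2021) and Kalogridis (2026). Huang and Su treat penalized estimators in finite-dimensional spline spaces. They apply convexity once for the bias and again for the variance, and they rely on eigenvalue estimates and the equivalence of empirical and theoretical norms. Kalogridis treats regression with additive errors in a reproducing kernel Hilbert space, allowing targets outside the space. He linearizes about a population estimator and controls the remainder by symmetrization and contraction.

The purpose of this paper is to show that the theorem of Cox and O'Sullivan needs no linearization of the empirical criterion. The chain rule shows that a single random variable controls the whole stochastic part of an increment of $l_{n\lambda}$, and the mean of this variable is bounded by a variance calculation. The proof therefore has no population minimizer, eigenvalue estimate, Hessian comparison or maximal inequality, and it treats the three models at once.

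### 1.1. *Examples and main theorem*

Fix an integer $m\ge1$. We minimize (1.1) over the Sobolev space $W_2^m=W_2^m[0,1]$, with

$$
J(\theta)=\int_0^1\{\theta^{(m)}(t)\}^2\,dt .
$$

In each example the observations are independent and identically distributed.

EXAMPLE 1. *Log-density* [Silverman (1982)]. The observations $X_i$ have density $e^{\theta_0}$ on $[0,1]$, and

$$
l_n(\theta)=\int_0^1e^{\theta(t)}\,dt-\frac1n\sum_{i=1}^n\theta(X_i).
$$

EXAMPLE 2. *Log-hazard* [O'Sullivan (1988)]. A failure time $T_i$ has hazard $e^{\theta_0}$ on $[0,1]$. It is censored at an independent time $U_i\in[0,1]$, so we observe $X_i=\min(T_i,U_i)$ and $\Delta_i=1\{T_i\le U_i\}$. With $S_n(t)=n^{-1}\sum_i1\{X_i\ge t\}$,

$$
l_n(\theta)=\int_0^1e^{\theta(t)}S_n(t)\,dt-\frac1n\sum_{i=1}^n\Delta_i\theta(X_i).
$$

The function $S(t)=P(X_1\ge t)$ is assumed to be bounded away from zero on $[0,1]$. Cox and O'Sullivan use this condition in their Section 4.1. The data carry no information about $\theta_0$ where $S$ vanishes.

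EXAMPLE 3. *Logistic regression* [O'Sullivan, Yandell and Raynor (1986)]. The covariate $X_i$ has a density $f$ on $[0,1]$ that is bounded away from zero and infinity. Given $X_i=t$, the response $Y_i\in\{0,1\}$ has log-odds $\theta_0(t)$. Here

$$
l_n(\theta)=\frac1n\sum_{i=1}^n\big\{\log(1+e^{\theta(X_i)})-Y_i\theta(X_i)\big\}.
$$

**THEOREM 1.1.** *In Example 1, 2 or 3, let $m\ge1$ and $\theta_0\in W_2^{mp}$, where $1/(2m)<p\le1$. Suppose that $\lambda_n\to0$ and $n\lambda_n^{1/m}\to\infty$. Then for $0\le b\le p$,*

$$
\begin{aligned}
\lim_{M\to\infty}\liminf_{n\to\infty}P\Big[\,&l_{n\lambda_n}\text{ has a unique minimizer }\theta_{n\lambda_n}\text{ in }W_2^m,\text{ and}\\
&\|\theta_{n\lambda_n}-\theta_0\|_{W_2^{mb}}^2\le M\big(\lambda_n^{p-b}+n^{-1}\lambda_n^{-(b+1/(2m))}\big)\Big]=1 .
\end{aligned}
$$

Cox and O'Sullivan state this conclusion for $m\ge2$, $p>3/(2m)$ and $0\le b\le\alpha$, where $\alpha\in(1/(2m),(p-1/(2m))/2]$ satisfies $n\lambda_n^{2\alpha+1/m}\to\infty$. These conditions give $n\lambda_n^{1/m}\to\infty$ and $b\le p$, so Theorem 1.1 contains their Theorem 1.1. Their abstract linearization results, which also apply to nonconvex criteria, are neither used nor reproved here. The proof is completed in Section 4.

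### 1.2. *Outline of the argument*

Put $h=\lambda^{1/(2m)}$, and let $g$ be $\theta_0$ with the frequencies above $1/h$ removed. In each example, $l_n(g+u)-l_n(g)$ differs from its mean by the integrals of $u$ and of

$$
w=\psi(g+u)-\psi(g)
$$

against two centered empirical measures, where $\psi$ is a fixed convex function. If $|u|\le1$, then $w$ is no larger than a constant multiple of $u$ in the norm $\{\int v^2+h^2\int(v')^2\}^{1/2}$. Both integrals are therefore controlled by the dual norms of the two measures, which are of order $(nh)^{-1/2}$. The mean increment and the penalty grow quadratically in $u$. So $l_{n\lambda}$ exceeds $l_{n\lambda}(g)$ on a small sphere about $g$, and convexity confines the minimizer to its interior.

The simplification comes from estimating $w$ directly. The other ingredients are borrowed. Bandwidth-dependent Sobolev norms, inequality (2.3) below and their use in bounding random sums and quadrature errors come from the work of Eggermont and LaRiccia (2006, 2009) on smoothing splines. Kalogridis (2026) also bounds the variance by an embedding constant. For localization by convexity see Hjort and Pollard (1993) and Huang and Su (2021). Huang and Su also compare a rough target with a smooth approximant, and analogues of our conditions on $p$ and $\lambda_n$ appear in their results for spline spaces.

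## 2. Framework and preliminary estimates

### 2.1. *The data fit functional*

We work under three assumptions, which are checked for the examples in Section 4.

ASSUMPTION A.1. There is a function $\psi\in C^2(\mathbb R)$ with $\psi''>0$ such that

$$
l_n(\theta)=\int\psi(\theta)\,dA_n-\int\theta\,dB_n,\qquad A_n=\frac1n\sum_{i=1}^n\mu_i,\qquad B_n=\frac1n\sum_{i=1}^n\nu_i .
$$

The $(\mu_i,\nu_i)$ are independent, identically distributed pairs of random nonnegative measures on $[0,1]$, each measure having mass at most one.

ASSUMPTION A.2. The measure $A=E\mu_1$ has a Lebesgue density bounded away from zero and infinity, and $B=E\nu_1$ satisfies $dB=\psi'(\theta_0)\,dA$.

ASSUMPTION A.3. $\theta_0\in W_2^s$ for some $s\in(1/2,m]$.

Throughout, $\lambda=h^{2m}$ with $0<h\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $m$, $s$, $\psi$, $\theta_0$ and the density bounds in A.2.

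### 2.2. *Norms*

Write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $\|\cdot\|_\infty$ for the supremum norm. For real $r\ge0$, the space $W_2^r$ consists of the restrictions to $[0,1]$ of real functions $\int e^{i\omega t}\tau(\omega)\,d\omega$ with $\int(1+\omega^2)^r|\tau(\omega)|^2d\omega<\infty$. The infimum of the last integral over all such representations is the squared norm. The other usual definitions give equivalent norms.

We use two textbook facts [Adams (1975), Triebel (1978)]. For an integer $k\ge1$, $\|u\|_{W_2^k}$ is equivalent to $\|u\|+\|u^{(k)}\|$. Also,

$$
\|u\|_{W_2^r}\le C\|u\|^{1-r/m}\|u\|_{W_2^m}^{r/m},\qquad 0\le r\le m .
$$

Define Hilbert norms on $W_2^m$ and $W_2^1$, respectively, by

$$
N(u)^2=\|u\|^2+h^{2m}\|u^{(m)}\|^2,\qquad |v|_h^2=\|v\|^2+h^2\|v'\|^2 .
$$

Since $\|u\|\le N(u)$ and $h^m\|u\|_{W_2^m}\le CN(u)$, the interpolation inequality gives

$$
h^r\|u\|_{W_2^r}\le CN(u),\qquad 0\le r\le m. \tag{2.1}
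$$

In particular, taking $r=1$,

$$
|u|_h\le CN(u). \tag{2.2}
$$

For $v\in W_2^1$ and $t,y\in[0,1]$ we have $v(t)^2\le v(y)^2+2\|v\|\,\|v'\|$. Integrating over $y$ and using $2\|v\|\,\|v'\|\le h^{-1}|v|_h^2$ gives

$$
\|v\|_\infty^2\le 2h^{-1}|v|_h^2 . \tag{2.3}
$$

### 2.3. *Approximation of the target*

**LEMMA 2.1.** *There are a constant $L$, independent of $h$, and a smooth function $g=g_h$ such that $|\theta_0|$, $|g|$ and $h|g'|$ are at most $L$ on $[0,1]$, and*

$$
h^m\|g^{(m)}\|\le Ch^s,\qquad \|g-\theta_0\|_{W_2^r}\le Ch^{s-r}\quad(0\le r\le s). \tag{2.4}
$$

PROOF. By A.3, $\theta_0$ has a real extension $\int e^{i\omega t}\tau(\omega)\,d\omega$ with $D=\int(1+\omega^2)^s|\tau|^2<\infty$. Since $s>1/2$, the Cauchy–Schwarz inequality shows that $L=\int|\tau|$ is finite. Put

$$
g(t)=\int_{|\omega|\le1/h}e^{i\omega t}\tau(\omega)\,d\omega .
$$

This function is real and smooth, and the three pointwise bounds are immediate. On $|\omega|\le1/h$ we have $|h\omega|^{2m}\le|h\omega|^{2s}$, so Plancherel's identity gives $h^{2m}\|g^{(m)}\|^2\le2\pi Dh^{2s}$. On $|\omega|>1/h$ we have $(1+\omega^2)^{r-s}\le h^{2(s-r)}$, so $\|g-\theta_0\|_{W_2^r}^2\le Dh^{2(s-r)}$. □

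### 2.4. *The sampling error*

For a finite signed measure $\mu$ on $[0,1]$, let $|\mu|_*=\sup\{|\int v\,d\mu|:|v|_h\le1\}$. The data will enter our estimates only through

$$
Z=|A_n-A|_*+|B_n-B|_* .
$$

**LEMMA 2.2.** $EZ\le3(nh)^{-1/2}$.

PROOF. Let $(e_j)$ be any orthonormal basis of $(W_2^1,|\cdot|_h)$. Parseval's identity gives $|\mu|_*^2=\sum_j(\int e_j\,d\mu)^2$, and (2.3) gives $|\mu_1|_*^2\le2/h$. By independence,

$$
E|A_n-A|_*^2=\frac1n\sum_j\operatorname{Var}\Big(\int e_j\,d\mu_1\Big)\le\frac1nE|\mu_1|_*^2\le\frac2{nh}.
$$

The same bound holds for $B_n-B$. Hence $EZ\le2\sqrt2\,(nh)^{-1/2}$. □

## 3. A general error bound

Assumptions A.1–A.3 hold in this section, and $g$ is the function of Lemma 2.1.

### 3.1. *Increments of the penalized likelihood*

**LEMMA 3.1.** *There are constants $c_1,C_1>0$ such that, for every sample and every $u\in W_2^m$ with $\|u\|_\infty\le1$,*

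$$
l_{n\lambda}(g+u)-l_{n\lambda}(g)\ge c_1N(u)^2-C_1(h^s+Z)N(u). \tag{3.1}
$$

PROOF. The functions $\theta_0$, $g$ and $g+u$ take values in $[-L-1,L+1]$. On this interval $|\psi'|\le K$ and $\kappa\le\psi''\le K$ for some constants $\kappa,K>0$. Put $w=\psi(g+u)-\psi(g)$. Since $dB=\psi'(\theta_0)\,dA$, the left side of (3.1) is $I_1+I_2+I_3$, where

$$
\begin{aligned}
I_1&=\int\{w-\psi'(\theta_0)u\}\,dA,\\
I_2&=h^{2m}\{J(g+u)-J(g)\},\\
I_3&=\int w\,d(A_n-A)-\int u\,d(B_n-B).
\end{aligned}
$$

Pointwise,

$$
w-\psi'(\theta_0)u=\{w-\psi'(g)u\}+\{\psi'(g)-\psi'(\theta_0)\}u\ge\tfrac12\kappa u^2-K|g-\theta_0|\,|u| .
$$

By A.2, the Cauchy–Schwarz inequality and (2.4) with $r=0$,

$$
I_1\ge c\|u\|^2-Ch^sN(u).
$$

Expanding the square in $J$ and using (2.4) again,

$$
I_2\ge h^{2m}\|u^{(m)}\|^2-2h^{2m}\|g^{(m)}\|\,\|u^{(m)}\|\ge h^{2m}\|u^{(m)}\|^2-Ch^sN(u).
$$

Finally, the chain rule gives $w'=\psi'(g+u)u'+\{\psi'(g+u)-\psi'(g)\}g'$ almost everywhere. Since $h|g'|\le L$,

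$$
|w|\le K|u|,\qquad h|w'|\le Kh|u'|+KL|u| .
$$

Thus $|w|_h\le C|u|_h$. The definition of $Z$ and (2.2) now give $|I_3|\le CZN(u)$. Adding the three bounds proves (3.1). □

### 3.2. *Existence, uniqueness and error of the minimizer*

**THEOREM 3.1.** *Under A.1–A.3 there is a constant $C_0$ with the following property. Let $n\ge1$, $0<h\le1$, $\lambda=h^{2m}$ and $\rho=h^s+(nh)^{-1/2}$. If $x\ge1$ and $C_0x\rho\le h^{1/2}$, then with probability at least $1-3/x$ the functional $l_{n\lambda}$ has a unique minimizer $\theta_{n\lambda}$ in $W_2^m$, and*

$$
\|\theta_{n\lambda}-\theta_0\|_{W_2^r}\le C_0xh^{-r}\rho\qquad\text{for all }0\le r\le s. \tag{3.2}
$$

PROOF. By Lemma 2.2 and Markov's inequality, the event $Z\le x(nh)^{-1/2}$ has probability at least $1-3/x$. We work on this event, so that $h^s+Z\le x\rho$. Put $R=2C_1x\rho/c_1$.

If $N(u)=R$, then (2.2) and (2.3) give $\|u\|_\infty\le Ch^{-1/2}x\rho\le C/C_0$, which is at most one when $C_0$ is large enough. Lemma 3.1 then shows that

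$$
l_{n\lambda}(g+u)-l_{n\lambda}(g)\ge\tfrac12c_1R^2>0 .
$$

By convexity along rays from $g$, we have $l_{n\lambda}(g+u)>l_{n\lambda}(g)$ whenever $N(u)\ge R$.

The functional $l_{n\lambda}$ is convex and continuous on the Hilbert space $(W_2^m,N)$. By weak compactness it attains its minimum over the ball $N(\theta-g)\le R$. This minimum is global, and every global minimizer lies in the ball.

Suppose $\theta$ and $\theta+u$ are both minimizers. Then $q(t)=l_{n\lambda}(\theta+tu)$ is constant on $[0,1]$, so

$$
q''(t)=\int\psi''(\theta+tu)\,u^2\,dA_n+2\lambda J(u)
$$

vanishes there. As $\psi''>0$, this forces $\int u^2\,dA_n=J(u)=0$. Hence $q''$ vanishes on $\mathbb R$, and $\theta+tu$ is a minimizer for every real $t$. Since all minimizers lie in a ball, $u=0$.

For the unique minimizer, (2.1) and (2.4) give

$$
\|\theta_{n\lambda}-\theta_0\|_{W_2^r}\le\|\theta_{n\lambda}-g\|_{W_2^r}+\|g-\theta_0\|_{W_2^r}\le Ch^{-r}(R+h^s).
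$$

This is (3.2) when $C_0$ is large enough. □

## 4. Application to the examples

### 4.1. *Verification of the assumptions*

Let $\delta_t$ denote the unit mass at $t$. The following choices put the three criteria in the form A.1.

| Example | $\psi(y)$ | $\mu_i$ | $\nu_i$ | $dA/dt$ |
|---|---|---|---|---|
| 1 | $e^y$ | $dt$ | $\delta_{X_i}$ | $1$ |
| 2 | $e^y$ | $1\{X_i\ge t\}\,dt$ | $\Delta_i\delta_{X_i}$ | $S(t)$ |
| 3 | $\log(1+e^y)$ | $\delta_{X_i}$ | $Y_i\delta_{X_i}$ | $f(t)$ |

Each density in the last column is bounded away from zero and infinity. The identity $dB=\psi'(\theta_0)\,dA$ holds in Example 1 because $X_1$ has density $e^{\theta_0}$. It holds in Example 3 because $E(Y_1\mid X_1=t)=\psi'(\theta_0(t))$. In Example 2 the failure time has density $e^{\theta_0(t)}P(T_1\ge t)$ on $[0,1]$, so independence of the censoring time gives

$$
dB(t)=P(U_1\ge t)\,e^{\theta_0(t)}P(T_1\ge t)\,dt=e^{\theta_0(t)}S(t)\,dt .
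$$

This verifies A.2. Under the hypotheses of Theorem 1.1, A.3 holds with $s=mp$.

### 4.2. *Proof of Theorem 1.1*

Take $h=\lambda_n^{1/(2m)}$ and $r=mb$. Then $h\to0$ and $nh^2\to\infty$, so

$$
h^{-1/2}\rho=h^{s-1/2}+(nh^2)^{-1/2}\to0 .
$$

For each fixed $x\ge1$, Theorem 3.1 therefore applies for all large $n$. Moreover,

$$
(h^{-r}\rho)^2\le2\big(\lambda_n^{p-b}+n^{-1}\lambda_n^{-(b+1/(2m))}\big).
$$

So if $M\ge2C_0^2x^2$, the lower limit of the probability in Theorem 1.1 is at least $1-3/x$. Letting $x\to\infty$ completes the proof. □

The two terms in the bound balance at $\lambda_n=n^{-2m/(2mp+1)}$. This choice satisfies the hypotheses for every $p\in(1/(2m),1]$, and it gives

$$
\|\theta_{n\lambda_n}-\theta_0\|_{W_2^{mb}}^2=O_p\big(n^{-2m(p-b)/(2mp+1)}\big),\qquad 0\le b\le p .
$$
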